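# Efficient Approximation Schemes for Proactive Flow Setup in Networks With Few Bottlenecks

Claude

*Autonomous unpublished manuscript*

***Abstract*— The controller of a software-defined mobile edge network can hide flow setup latency by installing rules before users move. Zeng et al. cast this task as maximizing the flow setup hit ratio under bandwidth and rule-memory limits. For default routing, they obtain a $(1-\epsilon)$-approximation by trying $n^{O(d/\epsilon)}$ flow sets, where $n$ counts flows and $d$ counts links and small cells. For dynamic routing, they give a heuristic. This paper gives a deterministic $(1-\epsilon)$-approximation for both routing strategies on any topology, with no capacity exceeded. Given $m$ bottleneck links and nodes, outside which only the per-cell rule limits can be violated, it runs in time $2^{O((m/\epsilon)\log^3(2m/\epsilon))}$ times a fixed polynomial in the input length. The exponent is nearly linear in $m$, although there may be $2^m$ different routes. For default routing with constant $d$, we also give a fully polynomial-time approximation scheme.**

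***Index Terms*— Software-defined networking, proactive flow setup, unsplittable flow, approximation scheme.**

## I. Introduction

Services such as augmented reality and connected driving tolerate very little delay. A handover to a new small cell can disrupt them if traffic has to wait for new flow rules. Installing the rules in advance avoids the wait, but it consumes link bandwidth and ternary content addressable memory (TCAM). The controller must therefore choose which predicted flows to serve.

Zeng et al. [1] measure this choice by the flow setup hit ratio (FSHR). They define one maximization problem for default routing (PFSDF) and one for dynamic routing (PFSDY). Their main result [1, Theorems 3–5] is a $\frac{\ell+1}{\ell+d+1}$-approximation for PFSDF that tries all sets of at most $\ell$ flows. For constant $d$, this is a polynomial-time approximation scheme (PTAS) whose degree is about $d/\epsilon$. For PFSDY, their guarantee is a factor of 2 on a tree with one bottleneck.

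Let $|\mathcal I|$ be the input length and $m$ the size of a given bottleneck set, defined in Section IV. One can always take $m\le d$ for PFSDF, and the number of links and nodes for PFSDY. This paper makes three contributions.

- Both problems have a deterministic $(1-\epsilon)$-approximation with running time
$$2^{O((m/\epsilon)\log^3(2m/\epsilon))}\,|\mathcal I|^{O(1)}$$
(Theorem 2). The degree of the polynomial depends on neither the network nor $\epsilon$. In particular, both have a PTAS when $m=O(\log|\mathcal I|/(\log\log|\mathcal I|)^3)$, with any number of small cells.
- The main tool is a covering theorem (Theorem 1). It finds substitutes for the valuable flows of an optimal solution without guessing their full routes.
- For constant $d$, the setting of [1, Theorem 5], PFSDF has a fully polynomial-time approximation scheme (FPTAS; Theorem 3).

Section II reviews earlier work, and Section III explains the main difficulty. Section IV states the problems. Section V gives the schemes, Section VI proves the covering theorem, and Section VII concludes.

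## II. Related Work

Earlier schemes either treat the constraints as a general knapsack or use the structure of the routes.

### A. Schemes for Multidimensional Knapsack

The algorithm of [1] follows the $d$-dimensional knapsack scheme of Caprara et al. [2], which takes time $O(n^{\lceil d/\epsilon\rceil-d})$. Bringmann, Kulik, and Węgrzycki [3] recently reduced this to $n^{(d-1)/(2\epsilon)+O(d)}$. Grandoni and Zenklusen [4] handle $m$ budgets together with a matroid, which can express the per-cell limits, in time $|\mathcal I|^{O(m/\epsilon)}$. A general knapsack algorithm cannot remove $\epsilon$ from the degree of the polynomial, even in two dimensions, unless FPT $=$ W[1] [5].

### B. Schemes That Use the Routes

The closest work is by Doron-Arad, Grandoni, and Kulik [6], for a network that is a path with $m$ edges. Up to polynomial factors, they obtain time $(1/\epsilon)^{O(m^2)}$. When tasks form bags and at most one task per bag may be chosen, their bound is $2^{O(m\epsilon^{-1}\log m+m\epsilon^{-2}\log(1/\epsilon))}$ [6, Lemma 2.4], using representative sets [7]. Both algorithms enumerate by route. A path has $O(m^2)$ routes, whereas with $2^m$ routes the enumeration of valuable tasks has an exponent quadratic in $m$.

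Theorem 2 allows arbitrary routes, route selection, and node capacities, with an exponent nearly linear in $m/\epsilon$. To our knowledge, no such bound was known. On a path with fixed $\epsilon$, the bound of [6] has fewer logarithmic factors.

Several ingredients are borrowed. Completing a solution by linear programming follows [2], [4], [6]. Discarding tasks to create slack appears in [8], and our use of hashing is color coding [9]. Pruning families after each merge is standard for representative families [10]. The exchange in Section VI combines linear grouping [11] with conditioning to reduce mutual information [12], and it is related to the planting argument for the spread lemma [13].

## III. Motivation

A flow needs the same bandwidth on every link it uses. Among flows with the same cell, route, and probability, the one with the least bandwidth is therefore best. This observation suffices when there are few routes.

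With many routes, flows must be compared in groups. Suppose that two 60 Mbps flows use the bottleneck sets $\{1,2\}$ and $\{3,4\}$. Two 50 Mbps flows on $\{1,3\}$ and $\{2,4\}$ can replace them together, although neither can replace one of them alone. We should thus reproduce only the combined use of the links.

Rounding the bandwidths is not enough, because a few large flows may fill a link exactly. We instead require each substitute to need no more bandwidth than the flow it replaces. We guess which of the replaced flows are the largest few on each link, and we match the rest of the load approximately.

## IV. Formulation and Analysis

### A. Network Model

The network is a directed graph $G=(V,L)$ with small cells $\mathbb S\subseteq V$, and $d=|L|+|\mathbb S|$. Links have bandwidth capacities, and nodes have integer TCAM capacities.

There is a set $\mathbb F$ of $n$ candidate flows, one for each user and neighboring cell. Flow $f$ starts at cell $s_f$, ends at a server, needs bandwidth $b_f>0$, and has value $p_f\ge0$, its transition probability. All data are rational. The total FSHR is the value of the chosen flows plus a nonnegative constant, so it suffices to approximate the maximum value, OPT. We write $\log$ for the base-2 logarithm.

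### B. Problem Formulation

In both problems, the chosen flows must respect the link capacities and the *cell constraints*: at most $\mathcal C_s$ of them start at cell $s$, where $\mathcal C_s$ is its TCAM capacity. In PFSDF, the only allowed path of a flow is the default path of its cell and server. In PFSDY, every simple path is allowed, and a path uses one TCAM entry at each node that it leaves.

A *bottleneck set* is a set $\mathbb B$ of links (and, for PFSDY, nodes) whose capacity constraints, together with the cell constraints, imply all the others. Such a set is given, and $m=|\mathbb B|\ge1$. For PFSDF, one may take the links that would be overloaded if all flows were chosen. For PFSDY, $L\cup V$ always qualifies.

An *option* is a pair $(f,Z)$ with $Z\subseteq\mathbb B$ such that some allowed path of $f$ uses no bottleneck outside $Z$. All options can be listed, with paths, in time $2^m|\mathcal I|^{O(1)}$. The option places load $b_f$ on each link of $Z$ and load 1 on each node of $Z$.

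A *selection* is a set of options with distinct flows. It is *feasible* if it respects the cell constraints and the capacities in $\mathbb B$. Both problems ask for a feasible selection of maximum value.

### C. Problem Analysis

For $\epsilon\in(0,1)$, put
$$k=\lceil 23/\epsilon\rceil,\qquad \delta=1/k,\qquad \Lambda=\log(2mk).$$
Delete flows that have value zero or are infeasible alone, and assume that some flow remains. Then $p_{\max}\le\mathrm{OPT}\le np_{\max}$. Trying $O(\log 2n)$ values $2^ip_{\max}$ gives an $R$ with $R\le\mathrm{OPT}\le2R$.

Let $\eta=\delta^2R/m$. The *class* of $f$ is $\lfloor p_f/\eta\rfloor$. A flow is *heavy* if its class is at least $k$, and *light* otherwise. In a feasible selection, the classes sum to at most $2mk^2$, so at most $2mk$ flows are heavy.

*Lemma 1:* Given a feasible selection of heavy flows, one can extend it feasibly by light flows in time polynomial in $2^m$ and $|\mathcal I|$, with value within $2\delta R$ of the best such extension.

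*Proof:* Solve the linear program with one nonnegative variable per light option, a limit of 1 per flow, and the residual cell and bottleneck capacities. Suppose that an optimal vertex has $F$ fractional variables. They are determined by $F$ tight constraints that are linearly independent on these variables.

At most $m$ of these constraints belong to bottlenecks. The others form a laminar family of sets of fractional variables, each with an integer sum. Remove from each member the members strictly inside it. The remainder is nonempty by independence and has an integer sum, so it contains at least two variables. The remainders are disjoint, which gives $F\le m+F/2$. Rounding down therefore loses at most $2m\cdot k\eta=2\delta R$. □

### D. Problem Complexity

Standard reductions show why the results need restrictions. Take a Partition instance with $N$ numbers, and two routes whose capacities are half its sum. For PFSDY, create one flow per number. For PFSDF, create one cell of capacity 1 per number, with a flow on each route. Use the numbers as bandwidths and make all values equal. Accuracy $\epsilon=1/(2N)$ then decides the instance (compare [6, Theorem 1.1]). Unless P $=$ NP, there is thus no FPTAS for PFSDF with $m=2$, or for PFSDY on a network of constant size.

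A chain of bottleneck links with bypasses can realize any subset of those links as a default path. Hence PFSDF contains independent set in cubic graphs, which is APX-hard [14]. A PTAS for unrestricted $m$ would also imply P $=$ NP.

## V. Algorithm Design for Flow Setup

### A. Algorithm Design

*1) Plan Covering:* A *list system* has positions $1,\dots,h$, where $1\le h\le2mk$. Put $A=hk$. Position $j$ has a weight $w_j\ge0$ and a totally ordered list $\mathcal L_j$ with least element $\bot$. Each $x\in\mathcal L_j$ has a vector $v_j(x)\in\{0,\dots,A\}^m$, with $v_j(\bot)=0$.

A *plan* on a set $J$ of positions is a tuple $x\in\prod_{j\in J}\mathcal L_j$. Its *support* is $\{j:x_j\ne\bot\}$. Its weight $w(x)$ is the weight of its support, and its vector is $v(x)=\sum_jv_j(x_j)$. A plan $x'$ *$\alpha$-covers* $x$ if
$$x'_j\le x_j\ \ (j\in J),\qquad v(x')\le e^{\alpha}v(x),\qquad w(x')\ge w(x)-\alpha w(J),\tag{1}$$
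where $w(J)=\sum_{j\in J}w_j$ and vectors are compared coordinatewise.

*Theorem 1:* For every list system, one can compute $2^{O(mk\Lambda^3)}$ plans such that each plan on $\{1,\dots,h\}$ is $\delta$-covered by one of them. The algorithm is deterministic and takes time $2^{O(mk\Lambda^3)}$ times a polynomial in the size of the system.

*Proof:* See Section VI. □

*2) Guessed Data:* Fix an optimal selection $O$. Let $(f_j^*,Z_j^*)$, $1\le j\le h$, be its heavy options, with bandwidths $b_1^*\ge\dots\ge b_h^*$. If $h=0$, Lemma 1 applied to the empty selection suffices, so assume $h\ge1$. Call a cell *reserved* if $O$ contains a flow of positive class from it. There are at most $\nu=4mk^2$ reserved cells and heavy flows of $O$ in total.

Number the flows and cells together, and take the least prime $P$ above their count. For any set of at most $\nu$ of them, one of the maps
$$\chi(i)=(ai\bmod P)\bmod\nu^2,\qquad 1\le a<P,$$
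is injective on that set [15]. We call $\chi(i)$ the *color* of $i$.

Put $k_0=\lceil k\ln(4m)\rceil$. The algorithm guesses the following data by exhaustive enumeration.

- **(G1)** The numbers $R$ and $h$, and a map $\chi$ that is injective on the reserved cells and heavy flows of $O$.
- **(G2)** For each $j$, the *label* of $f_j^*$: its color, the color of its cell, and its class.
- **(G3)** For each $r\in\mathbb B$, the $k_0$-th smallest position $\pi_r$ with $r\in Z^*_{\pi_r}$, where $\pi_r=h$ if there are fewer than $k_0$. Also the set $N_r=\{j\le\pi_r:r\in Z_j^*\}$.
- **(G4)** The ratios $\max\{\beta_{j+1}/\beta_j,\,1/A\}$, where $\beta_j$ is $b_j^*$ rounded up to an integer power of $1+\delta$.

For $j>\pi_r$, put $a_{jr}=\lceil A\beta_j/\beta_{\pi_r}\rceil$ if $r$ is a link, and $a_{jr}=1$ if $r$ is a node. Multiplying the guessed ratios determines $a_{jr}$. Indeed, if one of them was truncated, both the true and the guessed product are at most $1/A$, and both give $a_{jr}=1$.

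*3) Lists:* The list $\mathcal L_j$ consists of $\bot$ followed, in nondecreasing order of bandwidth, by all options $(f,Z)$ such that:

- **(L1)** $f$ has the label of position $j$;
- **(L2)** $\mathcal C_{s_f}$ is at least the number of positions with cell color $\chi(s_f)$;
- **(L3)** every $r\in Z$ satisfies $j\in N_r$ or $j>\pi_r$.

Coordinate $r$ of $v_j(f,Z)$ is $a_{jr}$ if $r\in Z$ and $j>\pi_r$, and is zero otherwise. The weight $w_j$ is $\eta$ times the class of position $j$.

**Algorithm 1: Proactive Flow Setup by Plan Covering**

1. For each guess, build the list system and apply Theorem 1.
2. Keep the plans whose options form a feasible selection of heavy flows, and also keep the empty selection.
3. Extend each kept selection by Lemma 1, and return the best result.

### B. Algorithm Analysis

*Theorem 2:* Given an instance of PFSDF or PFSDY, a bottleneck set of size $m$, and $\epsilon\in(0,1)$, Algorithm 1 returns a feasible solution of value at least $(1-\epsilon)\mathrm{OPT}$ in time $2^{O((m/\epsilon)\log^3(2m/\epsilon))}|\mathcal I|^{O(1)}$.

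*Proof:* The output is feasible by construction. Apart from $R$ and $\chi$, a guess consists of $O(h+mk_0)$ numbers with $(mk)^{O(1)}$ possibilities each. There are thus $2^{O(mk\Lambda^2)}|\mathcal I|^{O(1)}$ guesses. Each list has at most $2^mn+1$ elements, so the time bound follows from Theorem 1 and Lemma 1.

Consider the correct guess. The option $(f_j^*,Z_j^*)$ belongs to $\mathcal L_j$. In particular, (L2) holds because positions with the same cell color have the same cell in $O$.

*Creating slack.* Let $\sigma_{jr}=b_j^*$ for a link $r$ and $\sigma_{jr}=1$ for a node $r$. For each $r$ with $\pi_r<h$, put
$$M_r=\sum_{j:\,r\in Z_j^*}\min\{\sigma_{jr},\sigma_{\pi_rr}\}\ \ge\ k_0\sigma_{\pi_rr}.$$
Delete each heavy option of $O$ independently with probability $8\delta$. By the Chernoff bound, the deleted terms of $M_r$ sum to less than $4\delta M_r$ with probability at most $e^{-\delta k_0}\le1/(4m)$. By Markov's inequality, the deleted value exceeds $16\delta\,\mathrm{OPT}$ with probability at most $1/2$.

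Fix an outcome that avoids all these events. Let $x^*$ be the plan of the remaining options, with $\bot$ at the deleted positions. Theorem 1 supplies a plan $x$ that $\delta$-covers $x^*$.

*Bottleneck loads.* Fix $r\in\mathbb B$. If $j\le\pi_r$ and $x_j$ uses $r$, then (L3) and $x_j\le x_j^*$ show that $x_j^*$ also uses $r$, with at least as much load. So these positions cause no increase over $x^*$. This settles the case $\pi_r=h$.

Otherwise, let $T$ and $T^*$ be the loads that $x$ and $x^*$ place on $r$ from positions after $\pi_r$. Suppose that $r$ is a link, and put $\tau=\beta_{\pi_r}/A$. Then
$$b_j^*\le\tau a_{jr}\le(1+\delta)b_j^*+\tau,\qquad h\tau\le\delta(1+\delta)b^*_{\pi_r}.$$
Using (1) and $M_r\ge T^*+b^*_{\pi_r}$, we obtain
$$T\le\tau v(x)_r\le e^\delta\tau v(x^*)_r\le e^\delta(1+\delta)(T^*+\delta b^*_{\pi_r})\le T^*+3\delta M_r.$$
For a node, $T\le e^\delta T^*\le T^*+3\delta M_r$ as well. The deletion freed at least $4\delta M_r$. Hence $x$ loads no bottleneck more than the heavy part of $O$ does.

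*Cell constraints.* The flows of $x$ are heavy and have different colors, so they are distinct. By (L2), they satisfy the cell constraints. Therefore $x$ is kept in Step 2.

By the choice of $\chi$, the number of flows of $x$ in a reserved cell is at most the number of heavy flows of $O$ there. We can thus add the light options of $O$ to $x$ after removing at most $h$ of them, all from unreserved cells. Each removed flow has value below $\eta$, so the loss is at most $h\eta\le2\delta R$.

*Value.* The deletion loses at most $16\delta\,\mathrm{OPT}$, and the covering loses at most $\delta\,\mathrm{OPT}$. Rounding values to classes, removing light flows, and applying Lemma 1 each lose at most $2\delta R$. The total is at most $23\delta\,\mathrm{OPT}\le\epsilon\,\mathrm{OPT}$. □

For small networks with default routing, the route-by-route tabulation of [6] can be adapted to the TCAM limits.

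*Theorem 3:* PFSDF has a $(1-\epsilon)$-approximation with running time $(d/\epsilon)^{O(\min\{d^2,\,d/\epsilon\})}|\mathcal I|^{O(1)}$. For constant $d$, this is an FPTAS.

*Proof:* Take $\mathbb B=L$. The *type* of a flow is its cell and server. Every server in use has an incoming link, so there are at most $d^2$ types.

For each type, each count $i\le2mk$, and each $q\le2mk^2$, find a set of $i$ heavy flows of that type with class sum $q$ and least total bandwidth, if one exists. The usual knapsack table does this in time polynomial in $|\mathcal I|$ and $k$. Try all unions of at most $\min\{d^2,2mk\}$ such sets of different types, and extend the feasible ones by Lemma 1. This takes the stated time.

One union has the same counts and class sums as the heavy part of $O$. It uses the same TCAM and no more bandwidth on any link, and its value is smaller by at most $h\eta\le2\delta R$. The light part of $O$ extends it, so the total loss is at most $4\delta R$. □

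The exclusion of an FPTAS in [1, Theorem 1] concerns networks of unbounded size and is consistent with Theorem 3.

## VI. Algorithm Design for Plan Covering

The construction has two components. The first shortens the lists. The second finds one plan that covers many plans of a given family.

### A. List Shortening

*Lemma 2:* One can compute $2^{O(mk\Lambda)}$ choices of sublists $\mathcal L'_j\subseteq\mathcal L_j$, each choice in time polynomial in $k$ and the size of the system, such that $\bot\in\mathcal L'_j$ and
$$\sum_j\log|\mathcal L'_j|=O(mk^2\Lambda^2).\tag{2}$$
Every plan on $\{1,\dots,h\}$ is $(\delta/2)$-covered by a plan drawn from one of these choices.

*Proof:* Fix a plan $x^*$, and let $S=v(x^*)$. Put
$$K=\lceil64k^2\ln(2m)\rceil,\qquad\gamma=\frac{\delta}{12h},\qquad\Gamma=\frac{hmA^2}{\gamma^2}.$$
Call entry $r$ of a vector $v_j(x)$ *big* if it exceeds $S_r/K$. The *signature* of $x$ lists the coordinates and values of its big entries. Let $u_j(x)$ be $v_j(x)$ with these entries set to zero.

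Below, $j$ ranges over the support of $x^*$. If $x_j^*$ has $q_j$ big entries, then $\sum_jq_j\le mK$. For a signature $\Sigma$ and $t\in\mathcal L_j$, define
$$\mathcal K_j(\Sigma,t)=\operatorname{conv}\{u_j(x):\bot<x\le t,\ x\text{ has signature }\Sigma\}.$$
Let $\mathcal K_j^*$ be this set for $t=x_j^*$ and the signature of $x_j^*$. Put $U=\sum_ju_j(x_j^*)$.

*One point describes all positions.* Let $(\bar u_j)\in\prod_j\mathcal K_j^*$ minimize
$$\sum_j\|\bar u_j\|^2+\Gamma\Big\|U-\sum_j\bar u_j\Big\|^2,$$
where the norm is Euclidean. The points $u_j(x_j^*)$ give value at most $hmA^2$, so $\|U-\sum_j\bar u_j\|\le\gamma$.

Put $\xi=\Gamma(U-\sum_j\bar u_j)$. Optimality gives $\langle\bar u_j-\xi,\,u-\bar u_j\rangle\ge0$ for all $u\in\mathcal K_j^*$. Thus every $\bar u_j$ is the projection of the same point $\xi$ onto $\mathcal K_j^*$.

Round $\xi$ to a point $\hat\xi\in(\gamma/m)\mathbb Z^m$ within distance $\gamma$, and let $u'_j$ be its projection onto $\mathcal K_j^*$. Projections do not increase distances, so $\|u'_j-\bar u_j\|\le\gamma$. Let $\theta_j$ be $\|u'_j-\hat\xi\|^2$ rounded up to a multiple of $\gamma^2$.

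*Construction.* Enumerate the support, $S$, $\hat\xi$, the $\theta_j$, and the $q_j$ subject to $\sum_jq_j\le mK$. Since $\|\xi\|\le\Gamma\gamma$, these are $O(m+h)$ numbers with $(mk)^{O(1)}$ possibilities each.

For each $j$ and each signature $\Sigma$ with $q_j$ entries that occurs in $\mathcal L_j$, find the least $t$, if any, with
$$\operatorname{dist}(\hat\xi,\mathcal K_j(\Sigma,t))^2\le\theta_j.$$
Write the projection of $\hat\xi$ onto this set as a convex combination of at most $m+1$ of its generating points. Put the corresponding elements into $\mathcal L'_j$. These steps take polynomial time by convex quadratic programming [16] and linear programming.

Add $\bot$ to every sublist, and use $\{\bot\}$ outside the support. Then $|\mathcal L'_j|\le1+(m+1)(mA)^{q_j}$, which gives (2).

*Correctness.* For the correct data and the signature of $x_j^*$, the element $t$ exists and satisfies $t\le x_j^*$. The resulting projection $\hat u_j$ therefore lies in $\mathcal K_j^*$. Since $u'_j$ is the projection of $\hat\xi$ onto $\mathcal K_j^*$,
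$$\|\hat u_j-u'_j\|^2\le\|\hat u_j-\hat\xi\|^2-\|u'_j-\hat\xi\|^2\le\gamma^2.$$
It follows that $\|\sum_j\hat u_j-U\|\le(2h+1)\gamma\le\delta/4$.

Draw each $x_j$ independently from the convex combination for $\hat u_j$. Then $\bot<x_j\le x_j^*$, and $x_j$ has the same big entries as $x_j^*$. If $S_r=0$, every positive entry in coordinate $r$ is big, so $v(x)_r=0$.

If $S_r\ge1$, the other entries in coordinate $r$ lie in $[0,S_r/K]$, and their sum has mean at most $U_r+\delta S_r/4$. By Bernstein's inequality, the sum exceeds its mean by more than $\delta S_r/4$ with probability at most $e^{-\delta^2K/64}\le1/(2m)$. Some outcome therefore has $v(x)\le(1+\delta/2)S$. It has the same support as $x^*$, so it is the required cover. □

### B. Plan Exchange

Put $g=16k(\lceil\log h\rceil+1)$, so that $g=O(k\Lambda)$. We write $\mathrm H$ for entropy, $\mathrm I$ for mutual information, and $\mathrm D$ for relative entropy.

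*Lemma 3:* Suppose that the lists satisfy (2). Given a nonempty set $\mathcal F$ of plans on $J$, one can find a plan that $(8/g)$-covers a $2^{-O(mk\Lambda^3)}$ fraction of $\mathcal F$. The time is polynomial in $|\mathcal F|$, $2^{m\Lambda}$, and the size of the system.

*Proof:* Let $\mathcal P$ be a largest subset of $\mathcal F$ whose plans have a common support and a common vector $S$. Then
$$|\mathcal P|\ge2^{-h}(hA+1)^{-m}|\mathcal F|.\tag{3}$$
We may assume that this support is $J$, since the other positions can be filled with $\bot$. Define the box
$$Q=\prod_{r=1}^m\{0,\dots,\lfloor S_r/g\rfloor\},\qquad|Q|=2^{O(m\Lambda)}.$$

We run the following pass, treating $\mathcal P$ as a multiset. Probabilities refer to a uniformly random member $\omega\in\Omega$. The pass itself is deterministic.

**Algorithm 2: One Exchange Pass**

1. Let $\Omega=\mathcal P\times Q$. The two components of $\omega$ are its plan $X(\omega)$, which stays fixed, and the initial value of its *credit* $z(\omega)$.
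2. While some position is unprocessed:
   - (a) If $\sum_{j\in J}\mathrm I(z;X_j)>mk$, abort.
   - (b) Choose an unprocessed $j$ with least $\mathrm I(z;X_j)$. Group the members by $y=z+v_j(X_j)$.
   - (c) In each group, set aside fewer than $g$ members as singleton blocks, so that $g$ divides the number left. Sort those left in nondecreasing order of $X_j$, and cut them into equal blocks numbered $1,\dots,g$.
   - (d) Let $\phi$ be a permutation that fixes the set-aside members and maps block $a$ onto block $a-2\pmod g$ of the same group. For all $\omega$ simultaneously, set $X'_j(\omega)=X_j(\phi(\omega))$ and $z(\omega)\leftarrow z(\phi(\omega))$. Members of blocks 1 and 2 *lose* position $j$.
3. For each $\omega$, output $X'(\omega)$ with its lost positions replaced by $\bot$.

Each information quantity, multiplied by $|\Omega|$, is the logarithm of a rational number of polynomial length. The comparisons can therefore be made exactly.

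*Invariant.* The credits are only permuted, so $z$ is always uniform on $Q$. Since $\phi$ preserves $y$, step (d) adds $v_j(X_j)-v_j(X'_j)$ to the credit of each member. After a complete pass,
$$v(X')=S+z_{\rm initial}-z_{\rm final}\le(1+1/g)S.\tag{4}$$

*Aborted passes.* Let $\Phi=\sum_j\mathrm H(X_j)$, which is $O(mk^2\Lambda^2)$ by (2). If a pass aborts, some $z^0\in Q$ satisfies
$$\sum_j\mathrm H(X_j\mid z=z^0)<\Phi-mk.$$
Replace $\mathcal P$ by the multiset of plans $X(\omega)$ with current credit $z^0$, and start a new pass.

As $z$ is uniform, this replacement preserves $|\mathcal P|$. It multiplies the multiplicity of any plan by at most $|Q|$. Since $\Phi\ge0$, a pass completes after $O(k\Lambda^2)$ aborts. At that point every multiplicity is at most
$$|Q|^{O(k\Lambda^2)}=2^{O(mk\Lambda^3)}.\tag{5}$$
The rest of the proof concerns the completed pass.

*Information in the groups.* Consider the step that processes $j$, with $z$ denoting the credit before the exchange. Given $X_j$, the variables $y$ and $z$ determine each other. Hence
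$$\mathrm I(X_j;y)=\mathrm H(y)-\log|Q|+\mathrm I(z;X_j).\tag{6}$$

Let $N$ count the coordinates with $y_r>\lfloor S_r/g\rfloor$. The vector $y$ is specified by a point of $Q$, the number $N$, and $N$ pairs consisting of a coordinate and an excess in $\{1,\dots,A\}$. Thus
$$\mathrm H(y)\le\log|Q|+\log(m+1)+\mathbb E[N]\log(mA).\tag{7}$$

Put $\rho_j(x)=\sum_rv_j(x)_r/(\lfloor S_r/g\rfloor+1)$. For a fixed $x$ and a uniform point $z$ of $Q$, the coordinates of $z+v_j(x)$ overflow independently, with probabilities summing to at most $\rho_j(x)$. In that experiment, $\log\mathbb E[2^N]\le2\rho_j(x)$.

Now use the Gibbs inequality $\mathbb E_\lambda[N]\le\mathrm D(\lambda\|\lambda_0)+\log\mathbb E_{\lambda_0}[2^N]$, where $\lambda_0$ is uniform on $Q$ and $\lambda$ is the law of $z$ given $X_j=x$. Averaging over $x$ gives
$$\mathbb E[N]\le\mathrm I(z;X_j)+2\,\mathbb E[\rho_j(X_j)].\tag{8}$$

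Every plan in $\mathcal P$ has vector $S$, so $\sum_j\rho_j(X_j)\le mg$. When $i$ positions remain, steps (a) and (b) ensure $\mathrm I(z;X_j)\le mk/i$. These terms sum to at most $mk(1+\ln h)$. Writing $y^{(j)}$ for $y$ at the step that processes $j$, we conclude from (6)–(8) that
$$\sum_j\mathrm I(X_j;y^{(j)})=O(mk\Lambda^2).\tag{9}$$

*Wide intervals.* Let $\mu_j$ be the law of $X_j$. If $\omega$ does not lose $j$, then $X'_j\le X_j$. Define
$$c(\omega)=\sum_{j\text{ not lost}}\log\frac1{\mu_j([X'_j,X_j])},$$
where the interval is taken in the order of the list.

Let $B$ be the block containing $\omega$ when $j$ is processed, and let $W(B)$ be the set of values of $X_j$ on $B$. A distribution supported on $W(B)$ has relative entropy at least $\log(1/\mu_j(W(B)))$ with respect to $\mu_j$. Each group has at most $2g$ blocks, so
$$\mathbb E\log\frac1{\mu_j(W(B))}\le\mathrm I(X_j;B)\le\mathrm I(X_j;y^{(j)})+\log(2g).\tag{10}$$

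For a member of block $a\ge3$, the interval $[X'_j,X_j]$ contains all values on block $a-1$, which has the same size. For a set-aside member, it contains that member's own value. The expected contribution of $j$ to $c$ is therefore at most the left side of (10). By (9), $\mathbb E[c]\le\Psi$ for some $\Psi=O(mk\Lambda^2)$.

The expected weight of the lost positions is at most $2w(J)/g$. By Markov's inequality, at least half of the members have $c(\omega)\le4\Psi$ and lose weight at most $8w(J)/g$. Call these members *good*.

*A common separator.* For an integer $\kappa\ge0$, consider the $2^\kappa$ quantiles
$$\min\{t:\mu_j([\bot,t])\ge i2^{-\kappa}\},\qquad i=1,\dots,2^\kappa.$$
Every interval of mass at least $2^{-\kappa}$ contains one of them. For a good member, we can thus choose a quantile $t_j\in[X'_j,X_j]$ at each position not lost, at levels $\kappa_j$ with $\sum_j\kappa_j\le4\Psi+h$.

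There are only $2^{O(\Psi+h)}$ choices of the lost set, the levels, and the quantiles. Hence some set $\Omega^*$ of good members, forming a $2^{-O(\Psi+h)}$ fraction of $\Omega$, shares all three.

Fix $\omega_0\in\Omega^*$. For every $\omega\in\Omega^*$ and every position $j$ not lost,
$$X'_j(\omega_0)\le t_j\le X_j(\omega).$$
The output plan of $\omega_0$ satisfies the vector bound (4). Since all plans of $\mathcal P$ have support $J$, it has $\bot$ only at its lost positions, whose weight is at most $8w(J)/g$. It therefore $(8/g)$-covers $X(\omega)$ for every $\omega\in\Omega^*$.

This plan covers a $2^{-O(\Psi+h)}$ fraction of $\mathcal P$, counted with multiplicity. By (3) and (5), it covers a $2^{-O(mk\Lambda^3)}$ fraction of $\mathcal F$. We return the output plan that covers the most members of $\mathcal F$. The time bound holds because $|\Omega|\le|\mathcal F||Q|$ in every pass. □

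### C. Algorithm Analysis

*Proof of Theorem 1:* For each choice of sublists from Lemma 2, arrange the positions as the leaves of a binary tree of depth $\lceil\log h\rceil$. At leaf $j$, store all of $\mathcal L'_j$.

At an internal node, form all concatenations of a plan stored at one child with a plan stored at the other. Apply Lemma 3 repeatedly to the concatenations not yet covered, and store the plans it returns.

Each application covers a $2^{-O(mk\Lambda^3)}$ fraction of those remaining. By (2), there are at most $2^{O(mk^2\Lambda^2)}$ distinct plans. The node therefore stores $2^{O(mk\Lambda^3)}$ plans, whatever the sizes of its children's families. This gives the stated size and time bounds.

By (1), concatenating $\alpha$-covers on disjoint sets of positions gives an $\alpha$-cover. Also, an $\alpha$-cover of an $\alpha'$-cover is an $(\alpha+\alpha')$-cover. The plans at the root thus cover every plan from the sublists with parameter $8\lceil\log h\rceil/g\le\delta/2$. By Lemma 2, the union of the root families $\delta$-covers every plan of the original system. □

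## VII. Conclusion

Under either routing strategy, proactive flow setup can be approximated within $1-\epsilon$ in time exponential only in $m/\epsilon$, up to logarithmic factors in the exponent. With default routing on a network of constant size, it has an FPTAS. These are worst-case guarantees with large constants, and no experimental claim is made. We leave open whether the logarithmic factors in Theorem 2 can be removed for arbitrary routes.
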